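# An exponential second law for Markov responses to diffusive signals with the backward transfer entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stationary signal-response model, the backward transfer entropy $T$ at observational time $\tau$ is at most the mapping irreversibility $\Phi_\tau$, and hence at most the entropy $\sigma\tau$ produced in that time. We determine how far these two bounds can be improved when the signal is a scalar diffusion with finite two-time information and the pair of signal and response is Markovian. The second bound improves exponentially, to $\sigma\tau\ge(e^T/16)^4-4$. Under one more integrability condition on the signal, a finite-state shift register attains the order $e^{4T}$. For $d$ independent signals of this kind, the least dissipation at large $T$ has order $e^{2T}/T^2$ if $d=2$, and $e^{2T/(d-1)}$ if $d\ge3$. The first bound cannot be improved: for an Ornstein–Uhlenbeck signal and any $\tau$ and $T$, responses with unbounded memory bring $\Phi_\tau$ arbitrarily close to $T$.

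## I. INTRODUCTION

A system that keeps information about the past of its environment has to dissipate. Stochastic thermodynamics [1] expresses this through bounds on the entropy production in terms of nonpredictive information [2], the learning rate [3], the information in a memory [4] and the backward transfer entropy [5]. All these bounds are linear in the information.

Auconi, Giansanti and Klipp [6] considered a signal $x$ that drives a response $y$ without feedback, both observed at intervals $\tau$. They proved that the backward transfer entropy $T=T_{y\to x}(-\tau)$ is at most the conditional mapping irreversibility. For a reversible signal this gives

$$T\le\Phi_\tau\le\sigma\tau, \tag{1}$$

where $\Phi_\tau$ is the mapping irreversibility and $\sigma$ is the entropy production rate. In their basic linear response model (BLRM), $\Phi_\tau/T$ tends to 2 at large $\tau$, which leaves room for a stronger inequality. They also raised, without treating it, the problem of inferring $\sigma$ from data at finite $\tau$.

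We ask what the value of $T$ really implies about $\sigma$ and about $\Phi_\tau$. For a scalar diffusive signal with finite two-time information, and any response that is jointly Markovian with it, we prove

$$\sigma\tau\ \ge\ \left(\frac{e^{T}}{16}\right)^{4}-4 . \tag{2}$$

The constants do not depend on the signal, the response or $\tau$. For ten bits of backward transfer entropy, Eq. (1) gives $\sigma\tau\ge6.9$, while Eq. (2) gives $\sigma\tau\ge1.6\times10^7$.

The exponent 4 is optimal, and it changes with the dimension of the signal. Fix $\tau$ and a signal made of $d$ independent diffusions that satisfy conditions (S1) and (S2) below. As $T\to\infty$, the least dissipation with which a response can reach $T$ is, up to constant factors,

$$\sigma_{\min}\tau\ \asymp\ \begin{cases}e^{4T},& d=1,\\ e^{2T}/T^2,& d=2,\\ e^{2T/(d-1)},& d\ge3.\end{cases} \tag{3}$$

In contrast, we show that no larger function of $T$ can replace $T$ in $\Phi_\tau\ge T$, even for the signal of the BLRM, if the response is unrestricted.

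Section II.A fixes the setting. Section II.B proves the lower bounds on the dissipation, and Section II.C presents the two responses that establish optimality. The Discussion compares the results with other bounds and states their limits. The longer calculations are in four appendices.

## II. RESULTS

### A. Time series of diffusive signals and Markov responses

#### 1. Setting

The signal $x=(x^1,\dots,x^d)$ has independent stationary components. Each solves its own Itô equation

$$dx=g(x)\,dt+h(x)\,dW$$

on an open interval whose ends it never reaches, with $g,h$ continuous and $h>0$. Such a signal is reversible. We write $m$ for its stationary law and $k_t(x,x')$ for its transition density relative to $m$, which is symmetric.

Brackets denote averages, $I$ is the mutual information and $D$ the Kullback–Leibler divergence, both in nats. We use two conditions.

**(S1)** $I(x_0;x_t)<\infty$ for some $t>0$.

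**(S2)** Each component has $\int h^2p^3\,dx<\infty$, where $p$ is its stationary density.

Condition (S1) is assumed throughout, while (S2) is needed only in Theorem 2. The two signals studied in [6] satisfy both (Appendix A).

A *response* is a process $y$, with values in any standard Borel space, such that $z=(x,y)$ is a stationary Markov process without feedback. The absence of feedback means that $y_0$ and $x_t$ are independent given $x_0$, for all $t>0$. Let $\pi$ be the stationary law of $z$, and define

$$T_t=I(x_0;y_t\,|\,x_t),\qquad \Phi_t=D\big(\mathrm{law}(z_0,z_t)\,\|\,\mathrm{law}(z_t,z_0)\big),\qquad \sigma=\limsup_{t\to0}\frac{\Phi_t}{t}.$$

Thus $T=T_\tau$. Because the signal is reversible, $\Phi_t$ equals both $\Phi^{xy}_t$ and $\Phi_t^{y|x}$ of [6].

#### 2. The linear second law

We need Eq. (1) at several observational times, so we recall why it holds in this generality.

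Discard the response from the first entry of both laws in $\Phi_t$. This leaves the laws of $(x_0,z_t)$ and $(x_t,z_0)$. By reversibility and the absence of feedback their divergence is $T_t$, so $T_t\le\Phi_t$.

Next, sample the Markov process at $j$ steps of length $t/j$. The divergence between this sequence and its reverse is $j\Phi_{t/j}$. Discarding the intermediate states gives $\Phi_t\le j\Phi_{t/j}$. Hence

$$T_t\le\Phi_t\le\sigma t\qquad\text{for all }t>0. \tag{4}$$

#### 3. The information of the signal about itself

Constants that do not depend on the signal require estimates valid for all scalar diffusions. With $k^i$ the transition density of component $i$, define

$$R_t(x)=\prod_{i=1}^d\frac1t\int_0^\infty e^{-s/t}\,k^i_s(x^i,x^i)\,ds,\qquad \Gamma(t)=\int\ln R_t\,dm .$$

**Lemma 1.** *For all $s,t,\delta>0$:*

*(a) $1\le k_t(x,x)\le R_t(x)$. If $d=1$, also $\delta^{-2}\int_0^\delta\!\int_0^\delta k_{t+|v-v'|}(x,x)\,dv\,dv'\le R_{\delta/3}(x)$.*

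*(b) $\int (R_s/R_t)\,dm\le(1+\sqrt{t/s})^d$. Consequently $\Gamma(s)\le\Gamma(t)+d\ln(1+\sqrt{t/s})$.*

*(c) $I(x_0;x_t)\le\Gamma(2t)$. Moreover, $I(x_0;x_\Theta)\ge\Gamma(2t)-d$ for every random lag $\Theta\ge0$ that is independent of the signal and has mean at most $t$.*

The proof is in Appendix A. By (S1), (b) and (c), $\Gamma$ is finite everywhere. Equation (4) then gives

$$I(x_0;z_t)=I(x_0;x_t)+T_t\le\Gamma(2t)+\sigma t . \tag{5}$$

### B. The exponential second law

Define

$$V_1(B)=B^{1/4},\qquad V_2(B)=B^{1/2}\ln B,\qquad V_d(B)=B^{(d-1)/2}\quad(d\ge3).$$

**Theorem 1.** *For every signal as in Section II.A.1, every response and every $\tau>0$,*

$$e^{T}\le C_d\,V_d(\sigma\tau+4d).$$

*The constant $C_d$ depends only on $d$, and one can take $C_1=16$.*

We may assume $\sigma<\infty$, and we put $B=\sigma\tau+4d$. Let $P_s$ be the law of $(x_{-s},z_0)$. The first ingredient says that a system of limited dissipation cannot tell nearby lags apart.

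**Lemma 2.** *For $s,s'\in[\tau/2,\tau]$ and every measurable set $E$,*

$$|P_s(E)-P_{s'}(E)|\le\frac34\,\frac{\sqrt B}{\tau}\,|s-s'| .$$

This is a speed limit related to the thermodynamic uncertainty relation [7]. Nishiyama and Hasegawa [8] proved such a bound for the temporal Fisher information of Langevin and jump dynamics. We apply that idea to the process conditioned on a past value of the signal, and control the cost of conditioning with Eq. (5). Appendix B gives the proof.

*Proof of Theorem 1.* Let $\delta=\tau/\sqrt B\le\tau/2$. An overbar denotes the average over $s\in[\tau-\delta,\tau]$.

*Step 1: blurring the lag.* By the Markov property, $I(x_0;z_s)=D(P_s\|m\otimes\pi)$ does not increase with $s$. Therefore

$$I(x_0;z_\tau)\le\overline{D(P_s\|m\otimes\pi)}=D(\bar P\|m\otimes\pi)+\overline{D(P_s\|\bar P)} . \tag{6}$$

All terms are finite by Eq. (5). We bound the last one with the envelope argument used in [9].

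Let $f_s$ be the density of $P_s$ relative to $m\otimes\pi$, and let $f^*$ be its supremum over rational $s$ in the window. On any increasing finite grid,

$$\max_jf_{s_j}\le f_{s_1}+\sum_j(f_{s_{j+1}}-f_{s_j})_+ .$$

Lemma 2 and monotone convergence give $\int f^*\le7/4$. By continuity in $L^1$, each $f_s$ is at most $f^*$ almost everywhere. The mixture $\bar P$ minimizes $\overline{D(P_s\|\cdot)}$, so comparison with the density $f^*/\!\int f^*$ yields

$$\overline{D(P_s\|\bar P)}\le\ln\tfrac74 . \tag{7}$$

*Step 2: blurring the position.* Fix $0<\epsilon\le\tau/2$. Draw $x'$ from $k_\epsilon(x_{-s+\epsilon},\cdot)\,m$ with fresh randomness, and let $Q_s$ be the law of $(x',z_0)$. Reversibility, the Markov property and Eq. (4) give

$$D(P_s\|Q_s)\le I(x_{-s};z_0\,|\,x_{-s+\epsilon})\le I(x_{-s};z_{-s+\epsilon}\,|\,x_{-s+\epsilon})=T_\epsilon\le\sigma\epsilon .$$

By convexity, $D(\bar P\|\bar Q)\le\sigma\epsilon$.

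Introduce the smoothed occupation density $L(x)=\overline{k_\epsilon(x_{-s+\epsilon},x)}$. By the Chapman–Kolmogorov equation its second moment is

$$K(x)=\langle L(x)^2\rangle=\frac1{\delta^2}\int_0^\delta\!\!\int_0^\delta k_{2\epsilon+|v-v'|}(x,x)\,dv\,dv' .$$

Let $f$ be the density of $\bar P$ relative to $m\otimes\pi$. Then $\langle f(x,z_0)\rangle=1$ for almost every $x$, and the Cauchy–Schwarz inequality gives

$$\int\sqrt{f/K}\,d\bar Q=\int m(dx)\,\frac{\big\langle L(x)\sqrt{f(x,z_0)}\big\rangle}{\sqrt{K(x)}}\le1 .$$

Apply the Gibbs inequality $\int G\,d\bar P\le D(\bar P\|\bar Q)+\ln\int e^Gd\bar Q$ to $G=\frac12\ln(f/K)$. It follows that

$$D(\bar P\|m\otimes\pi)\le\int\ln K\,dm+2\sigma\epsilon . \tag{8}$$

*Step 3: subtracting the information in the signal.* Lemma 1(c) gives $T\le I(x_0;z_\tau)-\Gamma(2\tau)+d$. Together with Eqs. (6)–(8) and Jensen's inequality,

$$e^T\le\tfrac74\,e^{d+2\sigma\epsilon}\int\frac{K}{R_{2\tau}}\,dm . \tag{9}$$

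For $d=1$, Lemma 1(a) gives $K\le R_{\delta/3}$. We use Lemma 1(b), let $\epsilon\to0$, and recall that $B\ge4$:

$$e^T\le\tfrac{7e}4\big(1+\sqrt6\,B^{1/4}\big)\le\tfrac{7e}{4}\big(2^{-1/2}+\sqrt6\big)B^{1/4}<16\,B^{1/4}.$$

For $d\ge2$ we take $\epsilon=\tau/B$, so that $\sigma\epsilon\le1$. Lemma 1(a,b) and the substitution $v=\epsilon w$ give

$$\int\frac{K}{R_{2\tau}}dm\le\frac2\delta\int_0^\delta\Big(1+\sqrt{\tfrac{2\tau}{2\epsilon+v}}\Big)^ddv\le\frac{2\,(8B)^{d/2}}{\sqrt B}\int_0^{\sqrt B}\frac{dw}{(2+w)^{d/2}} .$$

The last integral is at most $\ln B$ for $d=2$, and at most $2$ for $d\ge3$. ∎

### C. Applications

#### 1. A shift register of optimal dissipation

**Theorem 2.** *Fix $\tau>0$ and a signal satisfying (S1) and (S2). There is $c>0$, depending on both, such that for every $\Sigma\ge0$ some finite-state response has*

$$\sigma\tau\le\Sigma,\qquad e^T\ge c\,V_d(\Sigma+4d).$$

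Theorems 1 and 2 together prove Eq. (3). The response is a finite ticker tape, in the spirit of molecular recorders [10], on which every step can be undone.

Let $F$ apply to each component of $x$ its stationary distribution function. Then $u_t=F(x_t)$ is uniform on the unit cube, which we regard as a torus with $\ell^1$ distance $\|\cdot\|$. Fix a large integer $n$. The *letters* are the points of the grid of mesh $1/n$, and $[u]$ is $u$ rounded down to the grid. Let $\phi(\xi)\propto e^{-n\|\xi\|}$ be a probability distribution on the letters.

The response is a word $y=(y^1,\dots,y^M)$ of length $M=3n^2$. With $r=n^2/\tau$, it makes the jumps

$$\begin{aligned}\text{advance, at rate }2r:&\quad y\to([u_t]+\xi,\ y^1,\dots,y^{M-1}),\\ \text{retreat, at rate }r:&\quad y\to(y^2,\dots,y^M,\ y^M+\xi).\end{aligned} \tag{10}$$

A new $\xi$ is drawn from $\phi$ at each jump.

Neighbouring letters are typically close, so a jump produces a bounded amount of entropy on average and $\sigma\tau=O(n^2)$. The letter written about a time $\tau$ ago lies within $O(n)$ places of position $n^2$. Appendix C turns these two facts into a proof of Theorem 2.

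#### 2. A response that saturates the bound on the mapping irreversibility

**Theorem 3.** *Let $x$ be a scalar Ornstein–Uhlenbeck process. For all $\tau,T^*,\eta>0$ there is a response with $T=T^*$ and $\Phi_\tau\le T^*+\eta$.*

Here the response is a *record*: a finite set of pairs (age, value) with ages in $[0,\tau)$. To draw a record from the law $\varpi(\cdot|x)$, take Poisson ages of intensity $r$ and an independent Ornstein–Uhlenbeck path $\xi$ with $\xi_0=x$. Attach the value $\xi_a$ to each age $a$.

The record evolves by three rules:

1. Ages grow at unit speed, and an entry is deleted at age $\tau$.
2. At rate $r$, the entry $(0,x_t)$ is added.
3. At rate $\kappa$, the whole record is replaced by a fresh draw from $\varpi(\cdot|x_t)$.

The third rule substitutes an invented past that has the statistics of a true one. A record that matches $x_0$ is then strong evidence for the forward direction of time, but a record that fails to match is almost no evidence against it. Appendix D shows that the first effect contributes $T$ to $\Phi_\tau$, and that the second contribution vanishes as $\kappa\to\infty$, uniformly in $r$.

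## III. DISCUSSION

The three regimes of Eq. (3) have a common interpretation. With $\sigma\tau\approx n^2$, a response can record the signal as a walk of $n^2$ steps in a region of about $n^d$ cells. Its clock locates the instant $-\tau$ only to within $n$ steps. A walk of $n$ steps visits about $\sqrt n$, $n/\ln n$ or $n$ cells, in one, two or more dimensions respectively [11]. Dividing $n^d$ by these numbers gives the order of $V_d(n^2)$.

Finite-lag bounds on the entropy production are often derived through $\Phi_\tau\le\sigma\tau$. This is the case for Eq. (1), and for the recent steady-state correlation bound of Raux, Maier and Seifert [12]. On the models of Theorem 3, no bound derived in that way can certify more than $\sigma\tau\ge T+\eta$. Equation (2) certifies a dissipation of order $e^{4T}$ from the same two-time statistics. The gain comes from using that the time series is generated by an autonomous process in continuous time.

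The results have limits. Equation (2) overtakes the linear bound only at $T\approx3.3$ nats, and we have not found the best constant. Our optimality statements concern responses of unrestricted size, and we do not claim them for responses that are scalar diffusions. The record of Theorem 3 has deterministic ageing and, like the BLRM, infinite $\sigma$. Finally, as in [6], time reversal does not change the sign of any variable, so $\sigma$ is the physical entropy production rate for overdamped and jump dynamics.

## APPENDIX A: ESTIMATES FOR SCALAR DIFFUSIONS

We prove Lemma 1 for $d=1$. The general case follows by taking products over the components, including for the test density in part (c).

We use the following standard facts [13]. In natural scale the state space is $\mathbb R$ and the generator is $m(x)^{-1}\partial_x^2$, where $m(x)$ is the continuous, positive stationary density. There is a spectral representation $k_t(x,x)=\int_{[0,\infty)} e^{-\nu t}\mu_x(d\nu)$ with $\mu_x\ge0$. For $\lambda>0$ and $x\le x'$,

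$$g_\lambda(x,x')=\int_0^\infty e^{-\lambda t}k_t(x,x')\,dt=\psi_+(x)\psi_-(x').$$

Here $\psi_+$ and $\psi_-$ are positive increasing and decreasing solutions of $\psi''=\lambda m\psi$, normalized by $\psi_+'\psi_--\psi_+\psi_-'=1$.

The Dirichlet form is $\mathcal E(f)=\int f'^2dx$, and for $f\in C^1$,

$$\big\langle(f(x_t)-f(x_0))^2\big\rangle\le2t\,\mathcal E(f). \tag{A1}$$

For compactly supported $f$ this follows from $1-e^{-\nu t}\le\nu t$. Truncation, a slowly varying cutoff and Fatou's lemma give the general case.

**Part (a).** We have $k_t(x,x)=\int k_{t/2}(x,\cdot)^2dm\ge1$. Also $R_t(x)=\int(1+\nu t)^{-1}\mu_x(d\nu)\ge k_t(x,x)$.

With $w=\nu\delta$, the double average of $e^{-\nu|v-v'|}$ is $2(w-1+e^{-w})/w^2$. It is at most $(1+w/3)^{-1}$ exactly when

$$w^2-4w+6-2(w+3)e^{-w}\ge0 .$$

The left side and its derivative vanish at $0$, and its second derivative is $2-2(1+w)e^{-w}\ge0$. Integration against $\mu_x$ finishes the proof.

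**Part (b).** Put $\lambda=1/s$, $a=\psi_+'/\psi_+$ and $b=-\psi_-'/\psi_-$. Then

$$a'=\lambda m-a^2,\qquad b'=b^2-\lambda m,\qquad R_s=\frac{\lambda}{a+b}.$$

Since $\psi_+$ is positive, increasing and convex, $\psi_+'(-\infty)=0$. Hence $0\le a(x)\le\lambda\int_{-\infty}^xm$, and $a(-\infty)=0$. Integrating the equation for $a$, and arguing symmetrically for $b$, gives

$$\int a^2dx\le\lambda,\qquad\int b^2dx\le\lambda. \tag{A2}$$

Direct differentiation shows that

$$mR_s=\Big(\frac a{a+b}-\frac12\Big)'+\frac{ab}{a+b}.$$

Let $w\ge0$ satisfy $w\in L^2(dx)$ and $w'\in L^1(dx)$, so that $w$ vanishes at infinity. Integrate by parts, and use $ab/(a+b)\le(a+b)/4$ with Eq. (A2):

$$\int wR_s\,dm\le\frac12\|w'\|_1+\frac{\|w\|_2}{2\sqrt s}. \tag{A3}$$

Now choose $w=1/R_t=t(\hat a+\hat b)$, where the hats refer to $\lambda=1/t$. Then $w'=t(\hat b^2-\hat a^2)$, so Eq. (A2) gives $\|w'\|_1\le2$ and $\|w\|_2\le2\sqrt t$. This proves the first claim, and Jensen's inequality gives the second.

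**Part (c).** By Jensen's inequality, $I(x_0;x_t)\le\int\ln k_{2t}(x,x)\,dm\le\Gamma(2t)$.

For the lower bound put $\lambda=1/(2t)$ and $\ell=\frac12\ln(\psi_+/\psi_-)$. The function $\lambda g_\lambda$ is a probability density relative to $m\otimes m$, and

$$\ln\lambda g_\lambda(x,x')=\tfrac12\ln R_{2t}(x)+\tfrac12\ln R_{2t}(x')-|\ell(x)-\ell(x')| .$$

The Gibbs inequality therefore gives $I(x_0;x_\Theta)\ge\Gamma(2t)-\langle|\ell(x_\Theta)-\ell(x_0)|\rangle$. Since $\ell'=(a+b)/2$, Eq. (A2) gives $\mathcal E(\ell)\le\lambda$. By Eq. (A1) the last average is at most $\sqrt{2t\lambda}=1$. ∎

**The signals of [6].** Taking $w=(1+|x|)^{-1}$ in Eq. (A3) shows that $\Gamma$ is finite, and hence that (S1) holds, whenever $\ln(1+|x|)$ has finite mean in natural scale. This covers the Ornstein–Uhlenbeck process. It also covers the ligand process $dx=(1-x)dt+x\,dW$, whose scale function has derivative $x^2e^{2/x}$ and whose stationary density is proportional to $x^{-4}e^{-2/x}$. Condition (S2) is immediate in both cases.

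## APPENDIX B: THE SPEED LIMIT IN THE LAG

We prove Lemma 2 by a Cauchy–Schwarz argument of the kind used in [14]. To avoid regularity assumptions on the response, we first replace $z$ by a jump process.

Let $\alpha$ be a finite-valued label drawn from $x_0$, with probabilities $q_a(x_0)$ bounded below by a positive constant. Put $s_0=\tau/36$ and fix $\epsilon>0$. Let $N$ be an independent Poisson process of rate $1/\epsilon$, and set

$$\hat z_t=z_{s_0+\epsilon N_t}.$$

This process has the bounded generator $\mathcal L=(\mathsf P-1)/\epsilon$, where $\mathsf P$ is the transition kernel of $z$ over a time $\epsilon$.

Let $f_t(a,z)$ be the probability of $\alpha=a$ given $\hat z_t=z$. It is bounded away from zero, which justifies the differentiations below. Define the probability measure

$$J_t(a,dz,dz')=f_t(a,z)\,\pi(dz)\,\mathsf P(z,dz'),$$

and let $\tilde J_t$ be its image under $z\leftrightarrow z'$. Then

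$$D(J_t\|\tilde J_t)=\Phi_\epsilon+\int\ln\frac{f_t(a,z)}{f_t(a,z')}\,dJ_t=\Phi_\epsilon-\epsilon\frac d{dt}I(\alpha;\hat z_t).$$

Take $s\in[\tau/2,\tau]$, and put $U=s-s_0$ and $\Theta=s_0+\epsilon N_U$, so that $\langle\Theta\rangle=s$. The sequence $\alpha,x_0,\hat z_0,\hat z_U$ is a Markov chain. Therefore

$$I(\alpha;\hat z_0)-I(\alpha;\hat z_U)=I(\alpha;\hat z_0|\hat z_U)\le I(x_0;\hat z_0|\hat z_U)\le I(x_0;z_{s_0})-I(x_0;x_\Theta).$$

Equations (4) and (5) and Lemma 1 now give

$$\frac1\epsilon\int_0^UD(J_t\|\tilde J_t)\,dt\le\sigma s+\Gamma(2s_0)-\Gamma(2\tau)+d\le\sigma\tau+d(1+\ln7)\le B. \tag{B1}$$

Let $|G(a,z)|\le\frac12$. Put $G_t=e^{(U-t)\mathcal L}G$ and $\Delta_t=G_t(a,z')-G_t(a,z)$. For every $t\in[0,U]$,

$$\frac d{dU}\langle G(\alpha,\hat z_U)\rangle=\frac1\epsilon\int\Delta_t\,dJ_t,\qquad\frac d{dt}\langle G_t(\alpha,\hat z_t)^2\rangle=\frac1\epsilon\int\Delta_t^2\,dJ_t . \tag{B2}$$

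The second identity implies $\epsilon^{-1}\int_0^U\!\int\Delta_t^2\,dJ_t\,dt\le\frac14$.

The function $\Delta_t$ is antisymmetric in $z,z'$. The Cauchy–Schwarz inequality and $(p-q)^2/(p+q)\le\frac12(p-q)\ln(p/q)$ thus give

$$\Big(\int\Delta_t\,dJ_t\Big)^2\le\frac12D(J_t\|\tilde J_t)\int\Delta_t^2\,dJ_t .$$

Average the first identity of Eq. (B2) over $t$, and apply the Cauchy–Schwarz inequality in $t$. With Eq. (B1) and $U\ge17\tau/36$,

$$\Big|\frac d{dU}\langle G(\alpha,\hat z_U)\rangle\Big|\le\frac{\sqrt B}{2\sqrt2\,U}\le\frac34\frac{\sqrt B}\tau . \tag{B3}$$

It remains to remove the approximations. By stationarity,

$$\langle G(\alpha,\hat z_U)\rangle=\sum_a\langle q_a(x_{-\Theta})\,G(a,z_0)\rangle .$$

As $\epsilon\to0$, $\Theta\to s$ in probability. The map $t\mapsto q_a(x_t)$ is continuous in $L^1$, as one sees by approximating $q_a$ in $L^1(m)$ by continuous functions. Hence $\sum_a\langle q_a(x_{-s})G(a,z_0)\rangle$ is Lipschitz in $s$, with the constant of Eq. (B3).

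Let the $q_a$ tend to the indicators of a finite partition, and let $G$ take the values $\pm\frac12$. This proves the lemma for finite unions of rectangles. These form an algebra that generates the product $\sigma$-field, so the lemma holds for all $E$. ∎

## APPENDIX C: ENTROPY PRODUCTION AND BACKWARD TRANSFER ENTROPY IN THE SHIFT REGISTER

In this appendix $C$ denotes constants that depend only on the signal and $\tau$, and $n$ is large.

The jump times, jump types and noises $\xi$ form a marked Poisson process independent of the signal. Any $M$ consecutive advances overwrite the word. Thus $y_t$ is a function of the past signal and noise, and it is a response.

We have $\langle\|\xi\|\rangle\le C/n$. Each component of $F$ has energy $\frac12\int h^2p^3dx$, so (S2) and Eq. (A1) give

$$\langle\|u_t-u_0\|\rangle\le C\sqrt t . \tag{C1}$$

**Entropy production.** Define

$$\mu_*=\langle\|y^1-[u]\|\rangle,\qquad\mu_k=\langle\|y^{k+1}-y^k\|\rangle\quad(1\le k<M).$$

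With an independent $\xi$, put also $\mu_0=\langle\|y^1-[u]-\xi\|\rangle$ and $\mu_M=\langle\|\xi\|\rangle$. Stationarity gives $3\mu_k=2\mu_{k-1}+\mu_{k+1}$ for $1\le k<M$. By the maximum principle,

$$\mu_k\le\max(\mu_0,\mu_M)\le\mu_*+C/n .$$

The time since the last jump is exponential with rate $3r$. The state just before that jump has the stationary law, and the jump is, independently, a retreat with probability $1/3$. The triangle inequality and Eq. (C1) give

$$\mu_*\le C/n+\tfrac13(\mu_*+\mu_1)\le C/n+\tfrac23\mu_* .$$

Hence $\mu_*$ and all the $\mu_k$ are at most $C/n$.

An advance from $y$ is undone by a retreat of rate $r\phi(y^M-y^{M-1})$. A retreat from $y$ is undone by an advance of rate $2r\phi(y^1-[u])$. Consider the divergence between the law of a path, with its jump types, and the law of the reversed path. The signal contributes nothing, since it is reversible. The boundary terms cancel on average, since the response is stationary and has finitely many states. What remains is the mean sum of the logarithmic rate ratios. Since this divergence bounds $\Phi_t$,

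$$\sigma\le2r(\ln2+n\mu_{M-1})+rn\mu_*,\qquad\text{so}\qquad\sigma\tau\le Cn^2. \tag{C2}$$

**Reading the register.** Let $N_s$ be the number of advances minus the number of retreats in $[-s,0]$. It is a random walk with rates $2r$ upward and $r$ downward, and it reaches $-j$ with probability $2^{-j}$. Its first passage time $A_k$ to $k\geq1$ has mean $k/r$ and variance $3k/r^2$.

Traced backward in time, the letter now in position $k$ occupies position $k-N_s$ until it reaches an end of the word. Outside an event of probability at most $2^{-n^2}$, it follows that

$$y_0^k=[u_{-A_k}]+\xi_k\qquad\text{for all }k\le2n^2. \tag{C3}$$

The $\xi_k$ have law $\phi$ and are independent of the signal and of $N$.

The first index with $A_k>\tau$ is $k^*=1+\max_{s\le\tau}N_s$. Reversing the increments of the walk shows that $\langle k^*-N_\tau\rangle\le1+\sum_{j\ge1}2^{-j}=2$. The variable $N_\tau$ has mean $n^2$ and variance $3n^2$. Using also the Markov property at time $\tau$,

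$$\langle|k^*-n^2|\rangle\le Cn,\qquad\langle A_{k^*}-\tau\rangle=\langle k^*-N_\tau\rangle/r\le2/r .$$

Put $J=\min(k^*,2n^2)$, which differs from $k^*$ with probability at most $C/n$. Equations (C1) and (C3) give

$$\langle\|u_{-\tau}-y_0^{n^2}\|\rangle\le C/\sqrt n,\qquad\langle\|u_{-\tau}-y_0^{J}\|\rangle\le C/n . \tag{C4}$$

Write $H$ for entropy, which is differential entropy in the case of $u$. Since $u_{-\tau}$ is uniform,

$$T\ge-H(u_{-\tau}|y_0)-I(x_0;x_\tau). \tag{C5}$$

We use two maximum-entropy bounds. A torus variable of mean norm at most $a$ has entropy at most $d\ln(2a)+1$. An integer variable of mean distance at most $a$ from a fixed integer has entropy at most $\ln(1+a)+C$. Both follow by comparison with an exponential density.

**The case $d=1$.** The first bound in Eq. (C4) gives $H(u_{-\tau}|y_0)\le-\frac12\ln n+C$.

**The case $d\ge3$.** The second bound gives

$$H(u_{-\tau}|y_0)\le H(J)+H(u_{-\tau}|y_0,J)\le-(d-1)\ln n+C .$$

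**The case $d=2$.** Here the returns of the path provide another factor $\ln n$. We use the variational formula for capacity [15]. For a stationary reversible diffusion with Dirichlet form $\mathcal E$, the hitting time $\theta$ of an open set $O$ satisfies

$$\langle e^{-\theta/t}\rangle=\inf\Big\{\int f^2dm+t\,\mathcal E(f):\ f\ge1\text{ on }O\Big\}.$$

The probability that $\theta\le t$ is at most $e$ times this quantity.

Put $\rho=n^{-3/4}$. Let $\chi(v)$ equal 1 for $\|v\|\le2\rho$, equal 0 for $\|v\|\ge n^{-2/3}$, and be linear in $\ln\|v\|$ in between. Then $\int\chi^2\le Cn^{-4/3}$ and $\int|\nabla\chi|^2\le C/\ln n$.

Use $f_v(x)=\chi(F(x)-v)$ as a test function for $O=\{\|F(x)-v\|<2\rho\}$. By the chain rule,

$$\int\mathcal E(f_v)\,dv=\sum_i\mathcal E(F^i)\int(\partial_i\chi)^2 .$$

Integration over $v$ shows that the open $2\rho$-neighbourhood of a path of $u$ of duration $t$ has mean area at most

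$$C\big(n^{-4/3}+t/\ln n\big). \tag{C6}$$

For $1\le j\le2n$, let $S_j$ be the open $\rho$-neighbourhood of the letters $y_0^k$ with $(j-1)n<k\le jn$. Outside an event of probability $O(n^{-2})$, each of these letters is within $\rho$ of $u_{-A_k}$. The corresponding times $A_k$ are independent of the signal and span an interval of mean length at most $\tau/n$. Equation (C6) gives $\langle|S_j|\rangle\le C/(n\ln n)$.

Let $\beta=\lceil J/n\rceil$, with law $q$. Since $\langle|\beta-n|\rangle\le C$, we have $H(\beta)\le C$. The inequality $|S_\beta|\le q_\beta^{-1}\sum_jq_j|S_j|$ and Jensen's inequality yield

$$\langle\ln|S_\beta|\rangle\le-\ln(n\ln n)+C .$$

By Eq. (C4), $u_{-\tau}\notin S_\beta$ has probability at most $Cn^{-1/4}$. Also $|S_\beta|\ge\rho^2$. Comparison with the density $\frac12+\frac12\mathbf 1_{S_\beta}/|S_\beta|$ gives

$$H(u_{-\tau}|y_0)\le H(\beta)+\ln2+\langle\ln|S_\beta|\rangle+Cn^{-1/4}\ln\rho^{-2}\le-\ln(n\ln n)+C .$$

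In all three cases, Eq. (C5) gives $e^T\ge V_d(n^2)/C$. For large $\Sigma$, take the largest $n$ for which Eq. (C2) guarantees $\sigma\tau\le\Sigma$. For bounded $\Sigma$, a constant response suffices after decreasing $c$. This proves Theorem 2. ∎

## APPENDIX D: MAPPING IRREVERSIBILITY OF THE RECORD

The record is determined by the signal and the noise since the last replacement, so the three rules define a response. Let $p_t(\cdot|x)$ be the Gaussian transition law of the signal.

At time $\tau$, let $v$ be the time since the last replacement. It is exponential with rate $\kappa$. Given $v$, the record consists of Poisson samples of a path $\xi$. This path equals $x_{\tau-a}$ for $a\le v$, and continues from there as a fresh Ornstein–Uhlenbeck path.

By reversibility, $\xi$ is an Ornstein–Uhlenbeck path started at $x_\tau$, whatever the value of $v$. Hence $y_\tau$ has law $\varpi(\cdot|x_\tau)$ given $x_\tau$. For $v<\tau$, the law of $x_0$ given $v$ and $\xi$ is $p_{\tau-v}(\cdot|\xi_v)$.

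Let $P^v$ be the law of $(x_0,x_\tau,y_\tau)$ given $v$, and let $P$ be its average over $v$. Under $P^0$, the variables $x_0$ and $y_\tau$ are independent given $x_\tau$. Thus $T=D(P\|P^0)$.

No entry survives for a time $\tau$. Given $(x_0,x_\tau)=(x,x')$, the two records are therefore independent, with a law of the form $\varpi(\cdot|x)\otimes q(\cdot|x,x')$. The reversed law is $q(\cdot|x',x)\otimes\varpi(\cdot|x')$. Divergences of products add, and the law of $(x_0,x_\tau)$ is symmetric, so

$$\Phi_\tau=T+D(P^0\|P). \tag{D1}$$

The last term is a conditional lautum information [16].

**The excess is small.** For $v<\tau$, revealing the whole path $\xi$ can only increase the divergence:

$$D(P^0\|P^v)\le\omega(v):=\big\langle D\big(p_\tau(\cdot|\xi_0)\,\|\,p_{\tau-v}(\cdot|\xi_v)\big)\big\rangle .$$

The function $\omega$ does not depend on $r$ or $\kappa$. By the formula for the divergence of two Gaussians, $\omega(v)\to0$ as $v\to0$. Keep only the part $v\le v_0$ of the mixture $P$, and use convexity:

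$$D(P^0\|P)\le-\ln(1-e^{-\kappa v_0})+\sup_{v\le v_0}\omega(v).$$

Choose $v_0$ small and then $\kappa$ large, so that the right side is at most $\eta$. This holds for every $r$.

**Every value of $T$ occurs.** The number of entries is Poisson with mean $r\tau$, and is independent of the signal. Hence

$$T=\sum_{k\ge1}e^{-r\tau}\frac{(r\tau)^k}{k!}\,T^{(k)},$$

where $T^{(k)}$ is the value conditional on $k$ entries and does not depend on $r$.

If $a^*$ is the largest age, the record depends on the signal only through $[\tau-a^*,\tau]$. The density of $a^*$ is at most $k/\tau$, so

$$T^{(k)}\le\frac k\tau\int_0^\tau I(x_0;x_t)\,dt .$$

The integral is finite, because the integrand diverges only logarithmically at $0$. Thus $T$ is continuous in $r$ and vanishes at $r=0$.

Finally, let $E$ be the event that the record is nonempty and its oldest value is within $\epsilon$ of $x_0$. With probability $e^{-\kappa\tau}$ no replacement occurs in $[0,\tau]$. Continuity of the paths then gives $\liminf_{r\to\infty}P(E)\ge e^{-\kappa\tau}$. On the other hand, $P^0(E)\le C\epsilon$ uniformly in $r$, since $p_\tau$ has a bounded density.

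The inequality $T\ge P(E)\ln[1/P^0(E)]-\ln2$, with $\epsilon$ arbitrarily small, shows that $T\to\infty$ as $r\to\infty$. Some $r$ therefore gives $T=T^*$, and Eq. (D1) proves Theorem 3. ∎
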